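# Minty's Tool-Theorem for Sequences with Few Non-Monotone Pairs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Kirszbraun's theorem on intersecting balls [10] and the Debrunner–Flor Lemma [4] are both special cases of a theorem of Minty [14]; earlier unifications appear in [6, 13]. Minty starts from a sequence $z_1,\dots,z_n$ that is *monotone* for a quadratic form $\mathbf Q$, meaning that $\mathbf Q(z_i-z_j)\ge0$ for all $i,j$. Assuming that two auxiliary forms $\mathbf Q_1,\mathbf Q_2$ are positive semidefinite, he solves a system of $n$ inequalities, one for each $z_i$, together with a coercivity inequality. The later extension theorems of this kind known to us (see [15] and the survey [7]) also impose their condition on every pair.

In this note the sequence is arbitrary, and only the hypothesis on $\mathbf Q_2$ is kept. Suppose that each $z_i$ violates monotonicity with at most $\Delta$ other terms, and let $\nu$ be the smaller of the two indices of inertia of $\mathbf Q$. We solve all but $4(\nu+1)\Delta$ of Minty's inequalities, and the coercivity inequality without loss. The case $\Delta=0$ contains his theorem. The bound does not depend on $n$, although one may have to discard half the sequence to make it monotone even when $\Delta=1$. For large $\nu$ the constant is within a factor $2+o(1)$ of the best possible. A companion result counts exceptional groups of inequalities, and its bound is attained.

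We also show that, with $12$ in place of $4$, solutions of different systems of Kirszbraun or Debrunner–Flor type can be chosen monotone among themselves. This yields a stability theorem for nonexpansive maps between separable Hilbert spaces, one of which is finite-dimensional.

The closest earlier results are of Helly type. For balls in $R^q$, Kirszbraun's theorem and the lexicographic argument used for the colorful and fractional Helly theorems (see [2]) give a point satisfying all but $q\Delta$ inequalities. Akopyan [1] proved colorful and fractional forms of Jung's theorem. The lexicographic argument needs convex inequalities and gives nothing for maps of $R^p$ into an infinite-dimensional space, where we have $\nu\le p$.

Several of our devices are borrowed. Dropping $\mathbf Q_1$ for monotone sequences is a routine use of Brouwer's theorem, and we claim no novelty for it. Matrix scaling was applied to questions of inertia by Kwan and Wigderson [11]. Rescaling vectors to flatten the diagonal of a projection is an idea of Forster [5]; see also [3]. The first half of Lemma 3 is modeled on the certificates used to separate a sparse matrix from one of low rank [9].

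## 2. Results

Let $Z$ be a real linear space with a quadratic form $\mathbf Q$, and let $z_1,\dots,z_n\in Z$, repetitions being allowed. Put

$$N_{ij}=\mathbf Q(z_i-z_j),\qquad N(t)=\sum_{i,j}N_{ij}t_it_j .$$

We say that $i$ and $j$ *conflict* if $N_{ij}<0$. Let $H_i$ be the set of indices in conflict with $i$, and let $\Delta=\max_i|H_i|$. An index $i$ is *free* if $H_i$ is empty. *Components* are the connected components of the graph of conflicts.

Let $p$ and $q$ be integers bounding the positive and the negative index of inertia of $\mathbf Q$ on the span of the $z_i$. Put $\nu=\min(p,q)$ and $r=\nu+1$. On the hyperplane $\sum t_i=0$ we have $N(t)=-2\mathbf Q(\sum t_iz_i)$. Hence $N$ has at most $p+1$ negative and at most $q+1$ positive eigenvalues. Fix a sign $\sigma=\pm1$ such that $\sigma N$ has at most $r$ negative eigenvalues.

Write $\mathbf D=\{\lambda\in R^n:\lambda_i\ge0,\ \sum\lambda_i\le1\}$, and let $\mathbf S$ be its face $\sum\lambda_i=1$. The unit coordinate vectors are $\delta_i$, and $\omega(I)$ means $\sum_{i\in I}\omega_i$. Call a convex set $W\subset\mathbf S$ *admissible* if for each $\varepsilon>0$ there is a continuous $\Psi:W\times\mathbf S\to\mathbf S$ such that

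$$\operatorname{supp}\Psi(\omega,t)\subset\operatorname{supp}\omega,\qquad\text{and}\qquad \Psi(\omega,t)=t\ \Longrightarrow\ N(t)\ge-\varepsilon .$$

Where a statement has parts A and B, either part may be prescribed.

**Lemma 1.** *Let $W$ be admissible, and let $f_0,f_1,\dots,f_n$ be continuous functions on $\mathbf D$ with*

$$\sum_{i=1}^n\lambda_if_i(\lambda)+\Big(1-\sum_{i=1}^n\lambda_i\Big)f_0(\lambda)\ge\tfrac12N(\lambda).\tag{1}$$

*Then there is $\lambda\in\mathbf D$ such that $V=\{i\ge1:f_i(\lambda)<0\}$ contains the support of no member of $W$, and also* (A) *$f_0(\lambda)\ge0$, or* (B) *$\lambda\in\mathbf S$.*

*Proof.* Suppose A is false. Then $\mathbf D$ is covered by the relatively open sets $\{f_0<0\}$ and $\{f_i<0\text{ for all }i\in\operatorname{supp}\omega\}$, $\omega\in W$. By compactness there are $\omega^1,\dots,\omega^m\in W$, a continuous partition of unity $\theta_0,\dots,\theta_m$, and $\varepsilon>0$ such that:

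- $f_0\le-\varepsilon$ wherever $\theta_0>0$;
- for $l\ge1$ and $i\in\operatorname{supp}\omega^l$, $f_i\le-\varepsilon$ wherever $\theta_l>0$.

Put $s(\lambda)=1-\theta_0(\lambda)$, and put $\omega(\lambda)=s(\lambda)^{-1}\sum_{l\ge1}\theta_l(\lambda)\omega^l\in W$ where $s(\lambda)>0$. Take $\Psi$ for this $\varepsilon$. The map

$$(\lambda,t)\mapsto\big(s(\lambda)t,\ (1-s(\lambda))t+s(\lambda)\Psi(\omega(\lambda),t)\big)$$

is a continuous self-map of $\mathbf D\times\mathbf S$, the last term being read as $0$ where $s(\lambda)=0$. Let $(\lambda,t)$ be a fixed point and write $s=s(\lambda)$, so that $\lambda=st$.

If $s>0$, then $\Psi(\omega(\lambda),t)=t$. Hence $N(t)\ge-\varepsilon$, and $f_i(\lambda)\le-\varepsilon$ on the support of $t$. If $s<1$, then $f_0(\lambda)\le-\varepsilon$. So the left side of (1) is at most $-\varepsilon$, while the right side is at least $-\varepsilon/2$, a contradiction.

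For B, use the same proof with $\mathbf S$ in place of $\mathbf D$ and $\theta_0=0$. ∎

**Lemma 2.** *The following sets are admissible:*

$$W_1=\{\omega\in\mathbf S:\ \omega(H_j)\le1/(4r)\text{ for all }j\},$$

$$W_2=\{\omega\in\mathbf S:\ \omega(I)\le1/(p+2)\text{ for each component }I\text{ with }|I|>1\}.$$

*Proof.* For $W_1$, define

$$\Psi_i(\omega,t)=\frac{\kappa\,\omega_i}{\varepsilon+\sum_j|N_{ij}|t_j},$$

where $\kappa=\kappa(\omega,t)>0$ makes the sum equal to $1$. Suppose $\Psi(\omega,t)=t$. Then

$$\sum_j|N_{ij}|t_it_j\le\kappa\omega_i,\qquad\sum_{i,j}|N_{ij}|t_it_j=\kappa-\varepsilon.\tag{2}$$

Define two symmetric matrices, indexed by the support of $\omega$, by

$$G_{ij}=\frac{N_{ij}t_it_j}{\sqrt{\omega_i\omega_j}},\qquad T=\sum_{\{i,j\}}b_{ij}b_{ij}^{\top},\qquad b_{ij}=\sqrt{\omega_j}\,\delta_i+\sigma\sqrt{\omega_i}\,\delta_j ,$$

where the sum runs over the conflicting pairs in that support. Thus $T$ is positive semidefinite and $T_{ii}=\omega(H_i)$. Off the diagonal, $T_{ij}=\sigma\sqrt{\omega_i\omega_j}$ for conflicting pairs and $T_{ij}=0$ otherwise. We have

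$$\sum_j|G_{ij}|\sqrt{\omega_j}\le\kappa\sqrt{\omega_i},\qquad\sum_j|T_{ij}|\sqrt{\omega_j}=2\omega(H_i)\sqrt{\omega_i}.$$

Schur's test gives $\|G\|\le\kappa$ and $\|T\|\le1/(2r)$ in operator norm. The matrix $\sigma G$ is congruent to a principal submatrix of $\sigma N$, so it has at most $r$ negative eigenvalues. Expanding in its eigenvectors,

$$\operatorname{tr}(\sigma GT)\ge-r\|G\|\,\|T\|\ge-\kappa/2 .$$

On the other hand $G$ has zero diagonal, so by (2),

$$\operatorname{tr}(\sigma GT)=\sum_i\sum_{j\in H_i}N_{ij}t_it_j=\tfrac12\big(N(t)-\kappa+\varepsilon\big).$$

Therefore $N(t)\ge-\varepsilon$.

For $W_2$, put $\tau=\varepsilon^{-1}\log(p+2)$. For each component $I$ with $\omega(I)>0$, define

$$u_I=\frac1{\omega(I)}\sum_{i\in I}\omega_i(Nt)_i,\qquad\Psi_i(\omega,t)=\kappa^{-1}\omega_ie^{\tau u_I}\quad(i\in I),$$

where $\kappa=\sum_I\omega(I)e^{\tau u_I}$. On the other components put $\Psi_i=0$. Since the $u_I$ are bounded, $\Psi$ is continuous.

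Suppose $\Psi(\omega,t)=t$, and consider only components with $\omega(I)>0$. Then $t(I)u_I=\sum_{i\in I}t_i(Nt)_i$, and Jensen's inequality gives

$$\tau N(t)=\tau\sum_It(I)u_I=\log\kappa+\sum_It(I)\log\frac{t(I)}{\omega(I)}\ge\log\kappa.\tag{3}$$

Index the matrix $\Gamma_{IJ}=\sum_{i\in I,\,j\in J}N_{ij}t_it_j$ by the components with $u_I<0$. Its off-diagonal entries are nonnegative, and its row sums are at most $t(I)u_I<0$. By diagonal dominance it is negative definite. Since $N$ has at most $p+1$ negative eigenvalues, there are at most $p+1$ such components. None of them is a single index, because $(Nt)_i\ge0$ for free $i$. The components with $u_I\ge0$ therefore carry $\omega$-mass at least $1/(p+2)$. Thus $\kappa\ge1/(p+2)$, and (3) gives $N(t)\ge-\varepsilon$. ∎

We can now state the main result.

**Theorem 1.** *Let $A,B,C$ be bilinear forms on $Z$ such that $\mathbf Q_2(z)=A(z,z)+B(z,z)+C(z,z)$ is positive semidefinite. Let $z_1,\dots,z_n$ be any sequence in $Z$, and define $H_j,\Delta,p,\nu$ from $\mathbf Q(z)=A(z,z)$. Then there are $\lambda_i\ge0$ such that, with $z=\sum\lambda_iz_i$,*

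$$A(z_i,z_i)+B(z_i,z)+C(z,z)\ge0\tag{4}$$

*for every $i$ outside a set $V$ satisfying*

$$\mu(V)\le4(\nu+1)\max_j\mu(V\cap H_j)\quad\text{for all }\mu\in R^n_+,\tag{5}$$

*and also* (Theorem 1A) *$\sum\lambda_i\le1$ and*

$$\sum_i\lambda_iA(z_i,z_i)\le C(z,z),\tag{6}$$

*or* (Theorem 1B) *$\sum\lambda_i=1$. In particular, $|V|\le4(\nu+1)\Delta$, and $V$ contains no free index.*

*Proof.* Let $f_i(\lambda)$ be the left side of (4), and let $f_0(\lambda)=C(z,z)-\sum\lambda_iA(z_i,z_i)$. With $s=\sum\lambda_i$,

$$\sum_i\lambda_if_i+(1-s)f_0=s\sum_i\lambda_iA(z_i,z_i)+B(z,z)+C(z,z)=\mathbf Q_2(z)+\tfrac12N(\lambda).$$

So (1) holds, and we apply Lemma 1 with $W_1$. If $\mu$ violated (5), its restriction to $V$, divided by $\mu(V)$, would be a member of $W_1$ supported in $V$. The last assertions follow by taking $\mu=(1,\dots,1)$ and $\mu=\delta_i$. ∎

For a monotone sequence every index is free, and we recover Lemma 1 of [14] without its hypothesis on $\mathbf Q_1=-C$. The case $n=1$ shows that the hypothesis on $\mathbf Q_2$ is necessary for part B.

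**Theorem 2.** *Under the hypotheses of Theorem 1, parts A and B also hold with (5) replaced by the following condition: $V$ contains no free index and meets at most $p+1$ components.*

*Proof.* Use $W_2$ instead of $W_1$. It contains $\delta_i$ for each free $i$, and it contains the uniform distribution on any $p+2$ indices from distinct components. ∎

Thus, if the sequence is divided into any number of groups and monotonicity is assumed only between different groups, a single $z$ solves all the inequalities of all but $p+1$ groups.

To solve several systems compatibly, we need a convex set of weights on which $N$ itself is nonnegative.

**Lemma 3.** *There is a closed convex cone $\mathcal T\subset R^n_+$ such that:*

(i) *$N(t)\ge0$ for all $t\in\mathcal T$;*

(ii) *$\delta_i\in\mathcal T$ for each free $i$;*

(iii) *every nonempty set $V$ of at least $12r\Delta$ indices contains the support of a nonzero member of $\mathcal T$.*

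*Proof.* If $\Delta=0$, take $R^n_+$. Otherwise put $\alpha=1/(12\Delta)$ and

$$E=\Big\{c\in R^n:\ \max_i|c_i|\le\alpha,\ \sum_ic_i^2\le\alpha\Big\}.$$

Using the eigenvectors of $\sigma N$ with negative eigenvalues, choose $a_1,\dots,a_n\in R^r$ such that

$$\sum_ju_ja_j=0\ \Longrightarrow\ \sigma N(u)\ge0.\tag{7}$$

Let $\mathcal T_0$ be the set of $t\in R^n_+$ for which there exist $c^1,\dots,c^n\in E$ with

$$t_ia_i=\sum_jc^j_i\,t_ja_j\qquad(i=1,\dots,n).\tag{8}$$

This is a closed cone, since $E$ is compact. It is convex: if $c^j$ and $\tilde c^j$ serve for $t$ and $\tilde t$, then their average with weights $t_j,\tilde t_j$ serves for $t+\tilde t$.

We first show that $N\ge0$ on $\mathcal T_0$. Let $T$ have diagonal entries $\Delta$, entries $\sigma$ at conflicting pairs, and zeros elsewhere. It is positive semidefinite. Its absolute row sums, and hence its norm, are at most $2\Delta$.

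Given (8), put $v_j=\delta_j-c^j$. Then $\sum_jt_j(v_j)_ia_j=0$ for each $i$. Consequently, for each $k$, the numbers $u_j=t_j(T^{1/2}v_j)_k$ satisfy the hypothesis of (7). Summing over $k$ gives

$$\sum_{i,j}\sigma\langle Tv_i,v_j\rangle N_{ij}t_it_j\ge0.\tag{9}$$

By the definition of $E$,

$$|\langle Tv_i,v_j\rangle-T_{ij}|\le|(Tc^j)_i|+|(Tc^i)_j|+|\langle Tc^i,c^j\rangle|\le6\Delta\alpha=\tfrac12 .$$

So $\sigma\langle Tv_i,v_j\rangle$ is at least $\frac12$ when $N_{ij}<0$, and at most $\frac12$ when $N_{ij}>0$. Each term of (9) is therefore at most $\frac12N_{ij}t_it_j$, and $N(t)\ge0$.

Next let $|V|\ge12r\Delta=r/\alpha$, and fix $\varepsilon>0$. For $t\in\mathbf S$ supported in $V$, let $F$ be the $n\times r$ matrix with rows $t_ja_j$, and put

$$\Pi=F(F^\top F+\varepsilon I)^{-1}F^\top .$$

The matrix $\Pi$ depends continuously on $t$, and $\Pi_{jj}=0$ whenever $t_j=0$. The singular value decomposition of $F$ gives

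$$0\le\Pi\le I,\qquad\operatorname{tr}\Pi\le r,\qquad\|F-\Pi F\|\le\tfrac12\sqrt\varepsilon .$$

Each such $t$ belongs to the closed set $\{t:\Pi_{jj}=\max_k\Pi_{kk}\}$ for some $j$ in its support. By the Knaster–Kuratowski–Mazurkiewicz theorem, these sets, for $j\in V$, have a common point. There the $\Pi_{jj}$ with $j\in V$ are equal, so all diagonal entries are at most $r/|V|\le\alpha$. Since

$$|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}},\qquad\sum_i\Pi_{ij}^2\le\Pi_{jj},$$

the columns $c^j$ of $\Pi$ lie in $E$. They satisfy (8) with error at most $\frac12\sqrt\varepsilon$. Letting $\varepsilon\to0$ along a suitable subsequence, we obtain a point of $\mathcal T_0\cap\mathbf S$ supported in $V$.

Finally, let $\mathcal T$ be the sum of $\mathcal T_0$ and the cone generated by the $\delta_i$ with $i$ free. It is closed, being a sum of two closed cones in $R^n_+$. It satisfies (i) because the rows of $N$ with free index are nonnegative. ∎

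**Theorem 3.** *Let $Z$ be finite-dimensional, let $K\subset Z$ be a convex set containing $z_1,\dots,z_n$, and let $P_1,\dots,P_m:K\to K$ be continuous maps with $\mathbf Q(z-P_lz)\ge0$ on $K$. Then there are $w_l\in P_l(K)$ such that:*

(i) *$\mathbf Q(w_k-w_l)\ge0$ for all $k,l$;*

(ii) *for each $l$, the inequality $\mathbf Q(z_i-w_l)\ge0$ holds for all but at most $12(\nu+1)\Delta$ indices $i$, and for every free $i$.*

*Proof.* We choose the $w_l$ in turn so as to satisfy (i) and

$$\sum_{i=1}^nt_i\,\mathbf Q(z_i-w_l)\ge0\quad\text{for all }t\in\mathcal T.\tag{10}$$

By Lemma 3, (10) implies (ii).

Suppose $w_1,\dots,w_{l-1}$ have been chosen. Append them to the sequence as $z_{n+1},\dots,z_{n+l-1}$, and let $N'$ be the enlarged matrix. By Lemma 3(i) and the induction hypothesis, $N'(t)\ge0$ on the cone $\mathcal T\times R^{l-1}_+$. Let $W$ be the compact convex set of points of this cone with coordinate sum $1$. If $W$ is empty, any $w_l\in P_l(K)$ will do.

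Otherwise, for $\lambda\in W$ put $z=\sum\lambda_iz_i$ and $f_i(\lambda)=\mathbf Q(z_i-P_lz)$. Then

$$\langle f(\lambda),\lambda\rangle=\mathbf Q(z-P_lz)+\tfrac12N'(\lambda)\ge0 .$$

As in [8], take a fixed point of the map sending $\lambda$ to the point of $W$ nearest to $\lambda-f(\lambda)$. There $\langle f(\lambda),t\rangle\ge\langle f(\lambda),\lambda\rangle\ge0$ for all $t\in W$. Hence $w_l=P_lz$ satisfies (i) and (10). ∎

## 3. Corollaries

The first corollary extends Theorem 1 of [14] in its own notation.

**Corollary 1.** *Let $\langle\ ,\ \rangle$ be a bilinear form on $X\times Y$. Let $L,P:Z\to X$ and $M,Q:Z\to Y$ be linear, with $\langle Lz-Pz,Mz-Qz\rangle\ge0$ on $Z$. Given any $z_1,\dots,z_n$, define $\Delta,\nu$ from $\mathbf Q(z)=\langle Lz,Mz\rangle$. Then there are $\lambda_i\ge0$ such that $z=\sum\lambda_iz_i$ satisfies*

$$\langle Lz_i-Pz,\ Mz_i-Qz\rangle\ge0$$

*for all but at most $4(\nu+1)\Delta$ indices, and also* (A) *$\sum\lambda_i\le1$ and $\sum\lambda_i\langle Lz_i,Mz_i\rangle\le\langle Pz,Qz\rangle$, or* (B) *$\sum\lambda_i=1$.*

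*Proof.* In Theorem 1 take $A(u,z)=\langle Lu,Mz\rangle$, $C(u,z)=\langle Pu,Qz\rangle$ and $B(u,z)=-\langle Pz,Mu\rangle-\langle Lu,Qz\rangle$. ∎

Both $L$ and $M$ are injective on any subspace where $\mathbf Q$ is definite. So if $X$ or $Y$ has finite dimension $d$, one may take $\nu=d$.

**Corollary 2.** *Let $X,Y$ be Hilbert spaces and let $(x_i,y_i)\in X\times Y$, $i=1,\dots,n$. Define conflicts, $\Delta$ and $\nu$ from $\mathbf Q(x,y)=\|x\|^2-\|y\|^2$. Then there is a nonexpansive map $g$ of all of $X$ into the convex hull of the $y_i$ such that, for each $x\in X$,*

$$\|g(x)-y_i\|\le\|x-x_i\|\tag{11}$$

*holds for all but at most $12(\nu+1)\Delta$ indices, and for every free index. If $\min(\dim X,\dim Y)$ is finite, it may be taken for $\nu$.*

*Proof.* Let $Y_0$ be the convex hull of the $y_i$. Given $\xi_1,\dots,\xi_m\in X$, let $X_0$ be the span of these points and the $x_i$. Theorem 3, with $K=X_0\times Y_0$ and $P_l(x,y)=(\xi_l,y)$, provides suitable values $g(\xi_l)$.

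Each condition imposed on $g$ involves at most two of its values and defines a closed subset of the compact space $Y_0^X$. We have just verified the finite intersection property, so all the conditions can be met.

For the last assertion, a positive definite subspace projects injectively into $X$, and a negative definite one into $Y$. ∎

The exceptional indices may depend on $x$. When $\Delta=0$, Corollary 2 is Kirszbraun's extension theorem for finite sets.

Minty's substitution $(x,y)\mapsto(x+y,x-y)$ from [12] gives the form for monotone operators. Suppose each term of a finite sequence in $R^d\times R^d$ violates monotonicity with at most $\Delta$ others. Then there is a maximal monotone set, every point of which is monotonically related to all but $12(d+1)\Delta$ of the terms.

**Corollary 3.** *Suppose there are $e$ conflicting unordered pairs in all. Then Theorem 1 holds with $|V|\le4\sqrt{(\nu+1)e}$ in place of (5) and the bound involving $\Delta$. Corollary 2 holds with $\sqrt{48(\nu+1)e}$ in place of $12(\nu+1)\Delta$.*

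*Proof.* We may assume $e>0$. Fix $\theta>0$, and delete, one at a time, indices that conflict with more than $\theta$ of those remaining. At most $e/\theta$ are deleted, and the remaining sequence has $\Delta\le\theta$. Applying the earlier results to it leaves at most $e/\theta+cr\theta$ exceptions, where $c=4$ or $12$. Take $\theta=\sqrt{e/(cr)}$. ∎

## 4. Examples

We take Kirszbraun's case of (4). Here $\mathbf Q=\|x\|^2-\|y\|^2$ on $R^p\times R^q$ with $p,q\ge1$, and the inequalities are $\|y-y_i\|\le\|x_i\|$. These are also the inequalities (11) at $x=0$. The lower bounds below hold for every $y\in R^q$.

*Example 1.* Put $m=\min(p+1,q)$ and $\rho^2=1+1/p$. Choose unit vectors $\xi_1,\dots,\xi_m\in R^p$ with mutual inner products $-1/p$, and orthonormal vectors $\eta_1,\dots,\eta_m\in R^q$. Take each of the $2m$ points $(\xi_k,\pm\rho\eta_k)$ exactly $\Delta$ times.

For points with different $k$, both coordinates are at squared distance $2\rho^2$, so there is no conflict. Hence there are $m$ components, each index has $\Delta$ conflicts, and $e=m\Delta^2$. The unit balls about $\pm\rho\eta_k$ are disjoint, so at least $\Delta$ inequalities fail in each component.

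Thus the orders $\nu\Delta$ and $\sqrt{\nu e}$ are correct in every indefinite signature. Taking $q\ge p+1$ shows that the number $p+1$ in Theorem 2 cannot be lowered.

*Example 2.* Let $\Lambda$ be the incidence matrix of a projective plane of prime order $s$, with $h=s^2+s+1$ points. Let $J$ be the $h\times h$ matrix of ones, and put

$$U=J-\frac h{s+1}\Lambda,\qquad\gamma=\frac{\sqrt s}{2ph}.$$

The row and column sums of $U$ vanish, and $\Lambda\Lambda^\top=sI+J$. Therefore $\|U\|\le h/\sqrt s$.

Form a matrix of $2p\times2p$ blocks, with $(1+\gamma)I$ on the diagonal, $\gamma U$ above it and $\gamma U^\top$ below it. Its off-diagonal part has norm at most $(2p-1)\gamma\|U\|<1$. So it is the Gram matrix of $2p$ classes of $h$ vectors $y_i$ in $R^q$, where $q=2ph$. Assign to the classes, as their $x_i$, the $2p$ signed coordinate vectors of $R^p$.

Two terms in different classes that correspond to a zero of $\Lambda$ have $\|y_i-y_j\|^2=2\le\|x_i-x_j\|^2$. Hence, for fixed $p$ and $s\to\infty$,

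$$\Delta\le h-1+(2p-1)(s+1)=(1+o(1))h .$$

Any $\ell$ vectors of one class have mean squared distance $(1+\gamma)(1-1/\ell)$ from their centroid. A unit ball therefore contains at most $1+1/\gamma=o(h)$ vectors of each class. So at least $(2p-o(1))\Delta$ inequalities fail, and here $\nu=p$.

The best coefficient of $\Delta$ in Theorem 1 thus lies between $2\nu$ and $4(\nu+1)$. We have not determined it exactly.

## 5. An Application to Infinite Systems

Since our bounds do not involve $n$ except through the number of conflicts, they survive a passage to the limit.

**Corollary 4.** *Let $X,Y$ be separable Hilbert spaces with $d=\min(\dim X,\dim Y)<\infty$, and let $\mu$ be a Borel probability measure on $X\times Y$. Let $\varepsilon$ be the probability that two independent $\mu$-distributed points satisfy $\|y-y'\|>\|x-x'\|$. Then there is a nonexpansive $g:X\to Y$ such that, for every $x\in X$,*

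$$\mu\{(x',y'):\ \|g(x)-y'\|>\|x-x'\|\}\le\sqrt{24(d+1)\varepsilon}.\tag{12}$$

*Proof.* Write $\beta$ for the right side; we may assume $\beta<1$. Draw an independent sample from $\mu$. Almost surely the empirical measures $\mu_n$ converge weakly to $\mu$. By the strong law for $U$-statistics, the number $e_n$ of conflicts among the first $n$ points almost surely satisfies $2e_n/n^2\to\varepsilon$. Fix a sample with both properties.

Corollary 3 gives nonexpansive maps $g_n$ and numbers $\beta_n\to\beta$ such that $\mu_n(O_n(x))\le\beta_n$ for all $x$. Here $O_n(x)$ is the open set in (12) formed with $g_n$.

Choose an open ball in $X\times Y$ of $\mu$-measure greater than $\beta$. For large $n$ it is not contained in $O_n(0)$, so the sequence $g_n(0)$ is bounded. A diagonal argument on a countable dense set, with the common Lipschitz bound, gives a subsequence converging weakly at every point. The limit $g$ is nonexpansive.

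Fix $x$, and let $O$ be the set in (12). By weak lower semicontinuity of the norm, each point of $O$ has an open neighborhood contained in $O_n(x)$ for all large $n$ of the subsequence. Any finite union $O'$ of these neighborhoods satisfies $\mu(O')\le\liminf\mu_n(O')\le\beta$. Countably many of them cover $O$, and (12) follows. ∎

The order $\sqrt{d\varepsilon}$ cannot be improved. Take Example 1 with $p=q=d$, adjoin any number of copies of a point $(\xi,0)$ with $\|\xi\|$ large, and let $\mu$ be uniform on the resulting sequence. At $x=0$, the left side of (12) is then at least $\sqrt{d\varepsilon/2}$ for every $g$.
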